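# Distributed Unknown Input Observers: The Joint Geometric Conditions Encode Every Symbolic Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric design of distributed unknown input observers (DUIOs) requires certain subspaces, one for each sensor node, to intersect trivially. We study how hard it is to verify this from the zero pattern of the plant when the other entries are independent parameters. We prove that, already with two nodes, the requirement can express the nonvanishing of any symbolic determinant. In discrete time, deciding whether it holds for almost all parameter values is polynomial-time equivalent to Edmonds' problem of symbolic determinant identity testing. In continuous time, with the number of nodes unrestricted, the same question is hard for the universal theory of the reals, hence coNP-hard, even if only one state is unmeasured. A matching test exists when every state has a self-loop, each input drives one state, and every node meets the classical rank condition. The construction also shows that structural output controllability, whose graph characterization was left open by Murota and Poljak in 1990, is equivalent to Edmonds' problem, and that its strong version is coNP-hard.

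## I. Introduction

In a large cyber-physical system, one usually knows which variables interact long before one knows how strongly. Sensors and access to inputs must often be allocated on that basis. A solvability condition for an observer is therefore most useful when it can be read from the interconnection graph.

Consider a linear time-invariant plant
$$\dot x=Ax+Bu\qquad\text{or}\qquad x(t+1)=Ax(t)+Bu(t),\tag{1}$$
with $x\in\mathbb R^n$, monitored by $N$ nodes. Node $i$ measures $y_i=C_ix$ and does not know the inputs in a set $U_i$. The corresponding columns of $B$ form $\bar B_i$. A DUIO is a network of local observers that communicate so that each of them estimates $x$.

Zhao, Yang, Parisini and Chen [1] associate with node $i$ a conditioned invariant subspace $\mathscr W^*_{g,i}$, modulo which that node can estimate the state alone. Their continuous-time and discrete-time designs rest, respectively, on the joint conditions
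$$\bigcap_{i=1}^N\mathscr W^*_{g,i}=0,\tag{J1}$$
$$\bigcap_{i=1}^N\big(\mathscr W^*_{g,i}\cap\operatorname{Ker}C_i\big)=0.\tag{J2}$$
*Can these conditions be decided efficiently from the graph of the network?*

### A. Brief Survey of Related Works

Earlier DUIOs [2]–[4] assume $\operatorname{rank}C_i\bar B_i=\operatorname{rank}\bar B_i$ at every node. The approach of [1] removes this restriction, and (J2) also underlies the later design [5]. These works check their conditions for given numerical matrices.

For a single observer, structured systems theory turns geometric conditions into statements about paths, cuts and matchings [6]. This has been done for invariant zeros [7] and for observability with unknown inputs [8]. The latter also has a combinatorial test when it is required for all nonzero parameter values [9].

Output controllability is a long-standing exception. Murota and Poljak [10] obtained graph bounds and left an exact characterization open. One is known for generically diagonalizable systems [11], and [9] gives a sufficient condition for the strong version. To the best of our knowledge, the complexity of neither general problem has been determined.

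The closest result on intersections of many subspaces comes from coding theory. Brakensiek, Gopi and Makam [12] give an efficiently computable formula for the dimension of an intersection of column spans of a *dense* generic matrix. The proof of Theorem 1(b) shows that allowing fixed zeros makes this problem as hard as Edmonds' problem [13].

### B. Main Contributions and Paper Organization

1. Every symbolic determinant is encoded by the joint conditions of a network with two nodes. It is also encoded by a network with more nodes in which every state has a self-loop (Theorem 1).
2. In continuous time, with $N$ unrestricted, deciding either condition for almost all parameter values is coNP-hard, and in fact $\forall\mathbb R$-hard (Theorem 2).
3. In discrete time, or when every state has a self-loop, that question is equivalent to Edmonds' problem (Theorem 3). So is structural output controllability (Corollary 2).
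4. Self-loops together with the rank condition give a matching test for (J2), and for (J1) if each input drives one state (Theorem 4).

The DUIO results concern (J1) and (J2), and hence the designs built on them. They make no claim about observers of other architectures.

Section II formulates the problem. Section III constructs the encodings, and Section IV derives the complexity results. Section V gives two examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notations

The vector $e_c$ is the unit vector of coordinate $c$, and $x_T$ is the restriction of $x$ to an index set $T$. The good region $\mathbb C_g$ is the open left half-plane in continuous time and the open unit disc in discrete time. Points outside it are *bad*.

*Edmonds' problem* asks whether a square matrix, whose entries are affine integer forms in indeterminates $\xi_k$, has a nonzero determinant. It has a randomized polynomial-time algorithm [14]. Two problems are *equivalent* if each is solvable in deterministic polynomial time with an oracle for the other.

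The class $\exists\mathbb R$ consists of the problems reducible to the existential theory of the reals. The class $\forall\mathbb R$ consists of their complements and contains coNP. We use two $\exists\mathbb R$-complete problems.

- Decide whether an integer polynomial of degree four has a real zero [15].
- Given an alternating map $\chi$ from triples of distinct indices to $\{\pm1\}$, decide whether there are vectors $\pi_j\in\mathbb R^3$ with $\operatorname{sign}\det(\pi_j,\pi_k,\pi_l)=\chi(j,k,l)$ for all triples [16], [17].

### B. Problem Setup

A *structured network* specifies the sets $U_i$ and declares each entry of $A,B,C_1,\dots,C_N$ to be zero or free. The free entries are independent parameters, collected in a real vector $\theta$.

The state graph has an edge $a\to b$ when $A_{ba}$ is free. An input or sensor is *dedicated* if its column or row has exactly one free entry.

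**Definition 1.** A condition holds *structurally* if it holds for Lebesgue-almost every $\theta$. It holds *strongly* if it holds for every $\theta$ with no zero entry.

The following assumptions are in force only where stated.

**Assumption 1.** Every state has a self-loop, that is, the diagonal of $A$ is free.

**Assumption 2.** For almost every $\theta$, each $C_i\bar B_i$ has full column rank.

Call a square matrix *pure* if each entry is zero or an indeterminate. Indeterminates may repeat. The next lemma is a standard normalization; compare [18], [19].

**Lemma 1.** Edmonds' problem reduces to its restriction to pure matrices. It is $\forall\mathbb R$-hard to decide whether a pure matrix is nonsingular at every real point with nonzero coordinates.

*Proof.* Let $M^\circ(\xi)$ have affine integer entries. Evaluate $M^\circ(\xi)w$ from $w$ in steps, each of which defines a new unknown $c$ by one of
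$$c+a=0,\qquad c+a+b=0,\qquad c+\xi_ka=0,$$
where $a,b$ are distinct earlier unknowns. Two negations make a copy, and integer multiples are obtained by repeated doubling. Thus polynomially many steps suffice. Finally, equate the results to zero.

This is a square system with coefficients $0,1,\xi_k$, and it has the same nullity as $M^\circ(\xi)$ for every $\xi$. Replace each coefficient $1$ by a new indeterminate $\xi_0$. For $\xi_0\ne0$, the resulting pure matrix is singular exactly when $M^\circ(\xi/\xi_0)$ is. This proves the first claim.

For the second, take a polynomial of degree four and replace each variable by a sum of two indeterminates. Every real number is a sum of two nonzero ones. By [18], an arithmetic formula can be written in polynomial time as the determinant of a matrix of constants and variables. Apply the construction above to that matrix. ∎

## III. Geometric Approach Based on Symbolic Matrices

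### A. Basic Elements

We recall standard facts [20], [21], omitting the node index.

Let $\mathscr W^*$ be the smallest subspace $\mathscr W\supseteq\operatorname{Im}\bar B$ with $A(\mathscr W\cap\operatorname{Ker}C)\subseteq\mathscr W$. Let $\mathscr V^*$ be the largest subspace $\mathscr V\subseteq\operatorname{Ker}C$ with $A\mathscr V\subseteq\mathscr V+\operatorname{Im}\bar B$. The infimal unobservability subspace containing $\operatorname{Im}\bar B$ is $\mathscr S^*=\mathscr W^*+\mathscr V^*$.

The invariant zeros are the eigenvalues of the map $Z$ on $\mathscr S^*/\mathscr W^*$ given by
$$Z(v+\mathscr W^*)=Av+\mathscr W^*,\qquad v\in\mathscr V^*.$$
By [1, Theorem 1], $\mathscr W_g^*$ is the preimage in $\mathscr S^*$ of the sum of the bad generalized eigenspaces of $Z$. Moreover, some $A+LC$ leaves $\mathscr W^*_g$ invariant and induces on $\mathbb R^n/\mathscr W^*_g$ a map with spectrum in $\mathbb C_g$. If $\mathscr V^*=0$, then $\mathscr W_g^*=\mathscr W^*$ whatever the good region.

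Call a sequence $x(0),\dots,x(n)$ *silent* if
$$x(t+1)\in Ax(t)+\operatorname{Im}\bar B,\qquad Cx(t)=0,\qquad 0\le t<n.$$
Then $\mathscr V^*$ is the set of initial points of silent sequences, and $\mathscr W^*$ is the set of end points of those that start at $0$.

Stability of a zero is not a generic property. The next lemma removes it from the problem in two cases.

**Lemma 2.** Under Assumption 1, put $\widehat{\mathscr W}_i=\mathscr S_i^*$. For any other discrete-time network, let $\widehat{\mathscr W}_i$ be the set of end points of all silent sequences of node $i$. In both cases, replacing $\mathscr W^*_{g,i}$ by $\widehat{\mathscr W}_i$ does not change whether (J1) or (J2) holds structurally.

*Proof.* We first show that, in the second case, $\widehat{\mathscr W}$ equals the subspace $\mathscr W^\circ$ obtained as $\mathscr W_g^*$ for the good region $\{0\}$.

Choose $L$ so that $A+LC$ induces a nilpotent map on $\mathbb R^n/\mathscr W^\circ$. Modulo $\mathscr W^\circ$, a silent sequence evolves under this map, so it ends in $\mathscr W^\circ$.

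Conversely, $\widehat{\mathscr W}$ contains $\mathscr W^*$. Each $v\in\mathscr V^*$ starts a silent sequence inside $\mathscr V^*$, and its end point has class $Z^n(v+\mathscr W^*)$. These classes fill $\mathscr W^\circ/\mathscr W^*$, which proves the equality.

In both cases, therefore, $\mathscr W^*_{g,i}\subseteq\widehat{\mathscr W}_i$. For a positive integer $c$, let $\tau_c$ replace $A$ by $A+cI$ in the first case and by $cA$ in the second. This is an invertible affine map of the parameter space. It preserves $\mathscr W_i^*$, $\mathscr V_i^*$ and $\widehat{\mathscr W}_i$, and changes $Z_i$ to $Z_i+cI$ or $cZ_i$. For fixed $\theta$ and large $c$, it follows that $\mathscr W^*_{g,i}=\widehat{\mathscr W}_i$ at $\tau_c(\theta)$ for every $i$.

Let $F$ and $\widehat F$ be the sets of parameters where the original and the modified condition fail. Then
$$F\subseteq\widehat F\subseteq\bigcup_{c\ge1}\tau_c^{-1}(F).$$
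Hence one has measure zero exactly when the other does. ∎

### B. Shift Systems

A parameter occurs only once in a structured network, whereas an indeterminate may occur many times in a matrix. Time invariance supplies the repetition, because the same edge acts at every step.

A *stencil* $\sigma$ is a finite nonempty set $\Delta_\sigma$ of nonnegative integers, together with its own nonzero coefficients $\alpha_{\sigma,d}$, $d\in\Delta_\sigma$. A *shift system* in unknowns $w_0,\dots,w_D$ is a list of equations
$$\sum_{d\in\Delta_\sigma}\alpha_{\sigma,d}\,w_{a+d}=0,\tag{2}$$
each specified by a stencil $\sigma$ and an offset $a\ge0$ with $a+\max\Delta_\sigma\le D$.

**Lemma 3.** For every pure $\nu\times\nu$ matrix $M$ there is a shift system $\Sigma$ with $2\nu^2$ equations and unknowns whose solution space is isomorphic to $\operatorname{Ker}M(\xi)$, for all nonzero values of its coefficients. Here $\xi_k=-\alpha_k/\alpha_k'$, where $\alpha_k,\alpha_k'$ are the coefficients of a stencil reserved for $\xi_k$.

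*Proof.* For $0\le r,j<\nu$, write $p_{rj}=w_{r\nu+j}$ and $q_{rj}=w_{\nu^2+r\nu+j}$. Take the equations
$$\begin{aligned}
\gamma p_{rj}+\gamma'p_{r+1,j}&=0&&\text{if }r<\nu-1,\\
\alpha_kp_{rj}+\alpha_k'q_{rj}&=0&&\text{if }M_{rj}=\xi_k,\\
\delta q_{rj}&=0&&\text{if }M_{rj}=0,\\
\textstyle\sum_j\beta_jq_{rj}&=0&&\text{for each }r.
\end{aligned}$$
Their stencils have supports $\{0,\nu\}$, $\{0,\nu^2\}$, $\{0\}$ and $\{0,\dots,\nu-1\}$. There are $\nu(\nu-1)+\nu^2+\nu=2\nu^2$ equations.

The first three families say that $p_{rj}=(-\gamma/\gamma')^rp_{0j}$ and $q_{rj}=M_{rj}(\xi)p_{rj}$. The last then says that $(\beta_jp_{0j})_j\in\operatorname{Ker}M(\xi)$. ∎

The *graph of a shift system* is built as follows. Start with a root $o$. For each stencil $\sigma$, add a junction vertex and internally disjoint paths from $o$ to it, one of length $d+1$ for each $d\in\Delta_\sigma$. For each equation $(\sigma,a)$, add a new path of length $a+1$ leaving that junction. Its last vertex is the *terminal* of the equation.

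**Lemma 4.** Give this graph nonzero edge weights, with state matrix $A$. Let $\alpha_{\sigma,d}$ be the product of the weights on the corresponding path. If $x=\sum_kv_kA^ke_o$ and $w_k=v_{k+2}$, then the value of $x$ at the terminal of $(\sigma,a)$ is a fixed nonzero multiple of the left side of (2). The same holds at the predecessor of the terminal, with $a-1$ in place of $a$.

*Proof.* The entry $(A^ke_o)_c$ is the total weight of the paths of length $k$ from $o$ to $c$. There is one path to the terminal for each $d\in\Delta_\sigma$. It has length $a+d+2$, and its weight is $\alpha_{\sigma,d}$ times a factor independent of $d$. Deleting the last edge gives the paths to the predecessor. ∎

### C. Universality of the Joint Conditions

**Theorem 1.** From a pure matrix $M$ one can construct, in polynomial time, a structured network with dedicated inputs and sensors of either of the following kinds:

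(a) it has two nodes and an acyclic state graph;

(b) it satisfies Assumption 1.

In each case there is a map $\theta\mapsto\xi(\theta)$, given by signed Laurent monomials, from the parameter vectors with nonzero entries onto the real points with nonzero coordinates. For every such $\theta$, all $\mathscr V_i^*$ vanish and, in both time domains,
$$\text{(J1)}\iff\text{(J2)}\iff\det M(\xi(\theta))\neq0.\tag{3}$$

*Proof of (a).* Let $\Sigma$ be given by Lemma 3, so that $D=2\nu^2-1$. To treat both conditions at once, form a shift system $\Sigma'$ in $w_0,\dots,w_{3D+2}$:

- replace every support $\Delta_\sigma$ by $3\Delta_\sigma$;
- replace every equation $(\sigma,a)$ by $(\sigma,3a+1)$ and $(\sigma,3a+2)$;
- add $w_0=w_3=\dots=w_{3D}=0$, using a one-point stencil.

Thus $\Sigma'$ says that $(w_{3j})_j$ vanishes and that both $(w_{3j+1})_j$ and $(w_{3j+2})_j$ solve $\Sigma$.

Let $\Gamma$ be the graph of $\Sigma'$, with one additional vertex $o'$ and the edge $o\to o'$. Let $T$ consist of $o$, $o'$ and the terminals. Let $T'$ consist of the predecessors of the terminals. Every edge entering $T$ starts in $T\cup T'$.

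Put $\ell=3D+4$, and attach a tail $c\to c^1\to\dots\to c^\ell$ to every vertex $c$ of $\Gamma$. This is the state graph. The two nodes are as follows, and each knows the inputs unknown to the other.

- Node 1 measures every $c^\ell$. It has one unknown input, at $o$.
- Node 2 measures every $c^\ell$ and every vertex of $T\cup T'$. It has unknown inputs at the vertices of $\Gamma\setminus T$, and at $c^1$ for $c\in T\cup T'$.

*The subspaces $\mathscr V_i^*$.* Suppose that a vertex $b$ has a single in-neighbor $a$ and carries no input unknown to node $i$. If coordinate $b$ vanishes on $\mathscr V_i^*$, then so does coordinate $a$, because $A\mathscr V_i^*\subseteq\mathscr V_i^*+\operatorname{Im}\bar B_i$.

Apply this backwards along the tails. For node 1 it reaches every vertex. For node 2 it reaches every vertex outside $T\cup T'$, and that set is measured. Hence $\mathscr V_i^*=0$ and $\mathscr W^*_{g,i}=\mathscr W_i^*$.

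*The subspace $\mathscr W_1^*$.* We have $C_1A^ke_o=0$ for $k<\ell$, and $C_1A^\ell e_o\neq0$. Therefore
$$\mathscr W_1^*=\Big\{\sum_{k=0}^{\ell}v_kA^ke_o\Big\},$$
and its intersection with $\operatorname{Ker}C_1$ is given by $v_\ell=0$. The coefficients $v_k$ are unique, since they can be read from $o$ and its tail.

*The subspace $\mathscr W_2^*$.* We claim that $\mathscr W_2^*=\{x:x_T=0\}$. This subspace contains $\operatorname{Im}\bar B_2$. It is conditioned invariant, since $x_{T\cup T'}=0$ implies $(Ax)_T=0$.

For minimality, $\mathscr W_2^*$ contains $e_c$ for $c\in\Gamma\setminus T$, and $e_{c^1}$ for $c\in T\cup T'$. If $c\in\Gamma\setminus(T\cup T')$, then $e_c\in\operatorname{Ker}C_2$, so $Ae_c\in\mathscr W_2^*$. No successor of such a $c$ lies in $T$, and hence $e_{c^1}\in\mathscr W_2^*$. Conditioned invariance then gives all remaining tail coordinates.

*The intersections.* By Lemma 4, $\mathscr W_1^*\cap\mathscr W_2^*$ is described by $v_0=v_1=0$ together with $\Sigma'$ in the unknowns $w_k=v_{k+2}$. Its dimension is $2\dim\operatorname{Ker}M(\xi)$.

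Intersecting further with $\operatorname{Ker}C_1\cap\operatorname{Ker}C_2$ adds $v_\ell=0$ and $x_{T'}=0$. By Lemma 4, the latter imposes the equations of $\Sigma'$ with offsets lowered by one. The equations $(\sigma,3a)$ and $(\sigma,3a+1)$ hold already. The others are $w_{3j-1}=0$ for $0\le j\le D$, where $w_{-1}=v_1$. Together with $w_{3D+2}=v_\ell=0$, they say exactly that $(w_{3j+2})_j$ vanishes. The intersection in (J2) thus has dimension $\dim\operatorname{Ker}M(\xi)$.

This proves (3). The stencil coefficients are weights of edge-disjoint paths, so $\xi(\theta)$ has the stated form and is onto. The network has $O(\nu^6)$ states.

*Proof of (b).* We first construct a structured matrix $G$. Its rows are labeled $h$, $h'$, $p_j$ for each column $j$ of $M$, and $q_{rj}$ for each nonzero entry of $M$. For each row, $G$ has a column supported on that row alone. Its other columns have two free entries. Up to nonzero scalars, they are
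$$a_j=e_h+\alpha_je_{p_j},\qquad b_{rj}=e_{h'}+\beta_{rj}e_{q_{rj}},\qquad f_k=e_h+\xi_ke_{h'}.$$
Each $\xi_k$ is thus a ratio of two parameters that occur nowhere else.

There is one input for each column of $G$. For each node below, $U_i$ consists of the listed columns and all one-point columns whose row lies outside $K$.

| Node | Row set $K$ | Listed columns |
|---|---|---|
| one base node | $\{h,h'\}$ | none |
| one for each entry $M_{rj}=\xi_k$ | $\{p_j,h,h',q_{rj}\}$ | $a_j,\ f_k,\ b_{rj}$ |
| one for each row $r$ | $h'$ and all $q_{rj}$ of that row | all $b_{rj}$ of that row |

The columns in each $U_i$ are linearly independent. Let $\mathscr G_i$ be their span, and put $\mathscr G=\bigcap_i\mathscr G_i$.

Membership of a vector $\zeta$ in the span of the base node means $\zeta_h=\zeta_{h'}=0$. Given this, an entry node and a row node impose, respectively,
$$\frac{\zeta_{q_{rj}}}{\beta_{rj}}=\xi_k\frac{\zeta_{p_j}}{\alpha_j},\qquad\sum_j\frac{\zeta_{q_{rj}}}{\beta_{rj}}=0.$$
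Hence $\mathscr G\simeq\operatorname{Ker}M(\xi)$.

Now let $x=(x^1,x^2,x^3)$ and
$$A=\begin{bmatrix}\Lambda_1&0&0\\G&\Lambda_2&0\\0&\Lambda_3&\Lambda_4\end{bmatrix},\qquad B=\begin{bmatrix}\Lambda_5\\0\\0\end{bmatrix},$$
with free diagonal matrices $\Lambda_1,\dots,\Lambda_5$. Node $i$ measures $x^3$ and the entries of $x^1$ outside $U_i$.

On $\mathscr V_i^*$ we obtain successively $x^3=0$, $x^2=0$ and $Gx^1=0$. Since $x^1$ is supported in $U_i$, independence gives $x^1=0$. Thus $\mathscr V_i^*=0$.

Let $\mathscr X^1$ and $\mathscr X^2$ be the coordinate spaces of $x^1$ and $x^2$, and regard $\mathscr G_i$ as a subspace of $\mathscr X^2$. Then
$$\operatorname{Im}\bar B_i+A\operatorname{Im}\bar B_i=\operatorname{Im}\bar B_i\oplus\mathscr G_i\subseteq\operatorname{Ker}C_i,$$
while $C_iA$ is injective on $\mathscr X^2$. Therefore
$$\mathscr W_i^*=\operatorname{Im}\bar B_i\oplus\mathscr G_i\oplus A\mathscr G_i,\qquad\mathscr W_i^*\cap\operatorname{Ker}C_i=\operatorname{Im}\bar B_i\oplus\mathscr G_i.$$

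Since $\mathbb R^n=\mathscr X^1\oplus\mathscr X^2\oplus A\mathscr X^2$, intersections over $i$ can be taken summand by summand. If $\mathscr G=0$, no column belongs to every $U_i$, so $\bigcap_i\operatorname{Im}\bar B_i=0$ as well. Both conditions are therefore equivalent to $\mathscr G=0$, which proves (3). ∎

**Remark 1.** The choice of good region plays no role in Theorem 1. The theorem applies to every condition that follows from $\bigcap_i\mathscr S_i^*=0$ and implies $\bigcap_i(\mathscr W_i^*\cap\operatorname{Ker}C_i)=0$. In all our constructions, each node has at least as many outputs as unknown inputs, as assumed in [1].

## IV. Structural Solvability of the DUIO Design

### A. Continuous-time Systems

In continuous time, it may be impossible to make the zeros of all nodes bad at once. We show that deciding whether this is possible contains the realization problem for point configurations.

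**Theorem 2.** In continuous time, with $N$ part of the input, deciding whether (J1) holds structurally is $\forall\mathbb R$-hard, and so is the same question for (J2). This remains true under Assumption 2, even if all states but one have self-loops and are measured by every node.

*Proof.* Write $[jkl]=\det(\pi_j,\pi_k,\pi_l)$. A *separation system* is a list of inequalities
$$[jkl]\,[j'kl]<0,\qquad j,j',k,l\text{ distinct},\tag{4}$$
in vectors $\pi_j\in\mathbb R^3$.

*Solvability of (4) is $\exists\mathbb R$-hard.* Let $\chi$ be an alternating sign map on at least four indices. For all distinct $j,j',k,l$, impose (4) if $\chi(j,k,l)\ne\chi(j',k,l)$. Otherwise introduce a new vector $\pi_s$ and impose $[jkl][skl]<0$ and $[j'kl][skl]<0$.

A realization of $\chi$ extends to a solution by taking $\pi_s=-\pi_j$. Conversely, in a solution, $\chi(j,k,l)\operatorname{sign}[jkl]$ takes the same value on any two triples of original indices that share two indices. It is therefore constant. Negating all vectors if necessary gives a realization of $\chi$.

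*The network.* Take two disjoint copies of a separation system. The states are $o$, $*$, and one *vector state* $j$ for each vector in either copy. The state graph has the edge $o\to*$, with weight $\alpha$, and a self-loop at every state other than $o$. Every node measures all states other than $o$. Thus
$$Ae_o=\alpha e_*,\qquad\operatorname{Ker}C_i=\operatorname{span}\{e_o\}.$$
The matrix $B$ has the following columns:

- a one-point column for every state other than $o$;
- for each vector state $j$, two columns with supports $\{o,j\}$ and $\{j,*\}$, written up to nonzero scalars as $b_j=g_je_o-e_j$ and $b_j'=g_j'e_j-\alpha e_*$;
- for each copy, three columns supported on all its vector states. Their entries in row $j$ form $\pi_j$.

A base node has only the one-point column of $*$ unknown. The other nodes, called test nodes, have the following unknown columns.

- There is one node for each vector state $j$. It has $b_j$, $b_j'$, and the one-point columns of all vector states other than $j$.
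- There is one node for each inequality (4) in each copy. It has $b_j$, $b_{j'}'$, the three columns of that copy, and the one-point columns of all vector states other than $j,j',k,l$.

*The local subspaces.* Discard the null set on which a parameter or a determinant of three distinct vectors vanishes. At a test node, the left kernel of $\bar B_i$ is then spanned by a single covector $\phi$ with $\phi_o=1$.

For the first kind of node, $\phi_j=g_j$ and $\alpha\phi_*=g_j'\phi_j$. For the second, $\phi_j=g_j$, $\alpha\phi_*=g'_{j'}\phi_{j'}$, and
$$\phi_j\pi_j+\phi_{j'}\pi_{j'}+\phi_k\pi_k+\phi_l\pi_l=0.$$
The last equation gives $\phi_{j'}=-\phi_j[jkl]/[j'kl]$.

Each test node has $n-1$ unknown columns, and their span $\operatorname{Ker}\phi$ does not contain $e_o$. Hence it satisfies Assumption 2, and
$$\mathscr W_i^*=\operatorname{Ker}\phi,\qquad\mathscr V_i^*=\operatorname{span}\{e_o\},\qquad\mathscr S_i^*=\mathbb R^n.$$
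Its only zero is $\lambda_i=\alpha\phi_*$. For the two kinds of node this is
$$\lambda_i=g_jg_j'\qquad\text{and}\qquad\lambda_i=-g_jg'_{j'}\frac{[jkl]}{[j'kl]}.\tag{5}$$
These numbers are nonzero.

The base node also satisfies Assumption 2. It has $\mathscr W^*=\operatorname{span}\{e_*\}$, $\mathscr V^*=\operatorname{span}\{e_o\}$, and the bad zero $0$. Its subspace $\mathscr W_g^*$ is therefore $\mathscr P=\operatorname{span}\{e_o,e_*\}$.

At a test node, $\mathscr W^*_{g,i}=\mathbb R^n$ if $\lambda_i>0$. If $\lambda_i<0$, then $\mathscr W^*_{g,i}=\operatorname{Ker}\phi$, which meets $\mathscr P$ in the line spanned by $\lambda_ie_o-\alpha e_*$. Consequently, both conditions fail if all the zeros (5) are positive, and both hold if two of them are negative and distinct.

*(Solvable system.)* The solution set of (4) is open. Choose the vectors of both copies in it, and choose all $g_j,g_j'$ positive. All zeros (5) are then positive on a nonempty open set of parameters. Neither condition holds structurally.

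*(Unsolvable system.)* Suppose all zeros of one copy were positive. Then $g_j$ and $g_j'$ would have the same sign for every $j$ in that copy, and by (5) the vectors $g_j\pi_j$ would solve (4). Thus each copy has a negative zero. A zero from one copy depends on some $g_j$ that is absent from the other copy, so zeros from different copies are distinct for almost every $\theta$. Both conditions hold structurally. ∎

**Remark 2.** If $C\bar B$ has full column rank, put $A'=(I-\bar B(C\bar B)^\dagger C)A$. The unobservable subspace of $(C,A')$ is $\mathscr V^*$, and the restriction of $A'$ to it is similar to $Z$. The undetectable subspace of this pair is thus $\mathscr W_g^*\cap\operatorname{Ker}C$. Hence (J2) becomes the joint detectability condition of [2], and Theorem 2 applies to that condition as well.

### B. Discrete-time Systems and Systems with Self-Loops

**Theorem 3.** The following statements hold for each of (J1) and (J2).

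1. Deciding whether the condition holds structurally is equivalent to Edmonds' problem on each of three classes: discrete-time networks; discrete-time networks with two nodes; and networks satisfying Assumption 1, in either time domain.
2. Deciding whether it holds strongly is $\forall\mathbb R$-hard in either time domain, both for two-node networks and under Assumption 1.

*Proof.* *(Lower bounds.)* In Theorem 1, $\det M(\xi(\theta))$ is a Laurent polynomial in $\theta$. Since $\xi(\cdot)$ is onto, it vanishes identically exactly when $\det M$ does. Otherwise it vanishes only on a null set. Thus the condition holds structurally exactly when $\det M\not\equiv0$. Likewise, it holds strongly exactly when $M$ is nonsingular at every real point with nonzero coordinates. Lemma 1 gives all the lower bounds.

*(Upper bound.)* By Lemma 2, we may use $\widehat{\mathscr W}_i$. Membership in this subspace is expressed by the existence of one or two silent sequences. Collect these sequences and their inputs, for all nodes, in a vector $\eta$. The intersection to be tested then has the form
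$$\{x:\ H_1x+H_2\eta=0\text{ for some }\eta\},$$
where $H_1,H_2$ have polynomial size and entries that are affine integer forms in $\theta$. Its dimension is
$$n-\operatorname{rank}[H_1\ \ H_2]+\operatorname{rank}H_2.$$
Both ranks take their generic values almost everywhere.

These values can be found with an oracle for Edmonds' problem. Indeed, a $p\times q$ matrix $H$ has generic rank at least $r$ exactly when
$$\det\begin{bmatrix}H&Y\\Y'&0\end{bmatrix}\not\equiv0,$$
where $Y$ and $Y'$ consist of new indeterminates and have sizes $p\times(p-r)$ and $(q-r)\times q$. ∎

In particular, the structural question has a bounded-error randomized polynomial-time algorithm on these classes. By Theorem 2, there is none for general continuous-time networks unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

A path or matching criterion provides a short certificate, such as a cut, whenever it fails. A certificate of this kind would have strong consequences here.

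**Corollary 1 (Certificates of failure).** Fix a time domain and one of the two conditions. Suppose that, whenever the condition does not hold structurally for a two-node network, this has a polynomial-size certificate that can be checked in deterministic polynomial time. Then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$, or the permanent has no polynomial-size arithmetic formulas.

*Proof.* By Theorem 1 and Lemma 1, identical vanishing of symbolic determinants would lie in NP. By [18], so would identical vanishing of arithmetic formulas over the integers. Kabanets and Impagliazzo [22] proved that this implies the stated alternative. ∎

Recall that $(A,B,C)$ is output controllable if $C[B\ \ AB\ \cdots\ A^{n-1}B]$ has full row rank.

**Corollary 2 (Output controllability).** Structural output controllability is equivalent to Edmonds' problem, and strong structural output controllability is $\forall\mathbb R$-hard. Both statements hold already for acyclic systems with one dedicated input and dedicated outputs.

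*Proof.* Take the graph of the system $\Sigma$ in Lemma 3, with the input at $o$ and outputs at the terminals. By Lemma 4, its output controllability matrix is the square coefficient matrix of $\Sigma$, up to nonzero row factors and added zero columns. For nonzero parameters, it therefore has full row rank exactly when $\det M(\xi(\theta))\ne0$. The lower bounds follow as in Theorem 3.

For the upper bound, set $x(0)=0$. Any system is output controllable exactly when the map
$$\big(x(1),\dots,x(n),u(0),\dots,u(n-1)\big)\mapsto\Big(\big(x(t+1)-Ax(t)-Bu(t)\big)_{t<n},\ Cx(n)\Big)$$
is onto. The matrix of this map is affine in $\theta$, so its generic rank can be computed as above. ∎

### C. Systems Satisfying the Rank Condition

Neither assumption alone removes the hardness in continuous time, but together they give a graph test. Under Assumptions 1 and 2, consider
$$R_i(s)=\begin{bmatrix}A-sI&\bar B_i\\C_i&0\end{bmatrix}.$$
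For a set $J$ of columns, let $\mathcal N(J)$ be the set of rows with a free entry in $J$. Assumption 2 gives full column rank for large $s$, and $s$ occurs only in free positions. Hence $|\mathcal N(J)|\ge|J|$ for every $J$.

By submodularity, the sets attaining equality are closed under union. Let $Q_i$ be the largest one. It is the square part of the Dulmage–Mendelsohn decomposition and can be found from one maximum matching [23]. Let $X_i$ be the set of states in $Q_i$, and let $\mathscr X_i$ be their coordinate subspace.

**Theorem 4.** Under Assumptions 1 and 2, the following hold in either time domain.

1. Condition (J2) holds structurally if and only if the states in $\bigcap_iX_i$ can be matched, through free entries, to distinct rows of $\operatorname{col}(C_1,\dots,C_N)$.
2. Suppose the inputs are dedicated, and let $D_i$ be the set of states driven by $U_i$. Then (J1) holds structurally if and only if $\bigcap_i(X_i\cup D_i)=\varnothing$.

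*Proof.* Omitting the node index, we show that for almost every $\theta$,
$$\mathscr V^*=\mathscr X\cap\operatorname{Ker}C,\qquad\mathscr S^*=\mathscr X+\operatorname{Im}\bar B.\tag{6}$$

Delete the columns $Q$ and the rows $\mathcal N(Q)$ from $R(s)$, obtaining $R'(s)$. By maximality of $Q$, each nonempty set $J$ of remaining columns meets at least $|J|+1$ remaining rows.

Fix $s\in\mathbb C$ and a complex vector $\psi$ with support $J$. Different rows contain different parameters, so $R'(s)\psi=0$ imposes at least $|J|+1$ independent affine equations on $\theta$. The pair $(s,\psi)$, with $\psi$ taken up to scale, ranges over $|J|$ dimensions. Thus, for $\theta$ outside a proper algebraic set, $R'(s)$ has full column rank for all $s$, and so has a polynomial left inverse.

Each point of $\mathscr V^*$ starts a smooth solution $(x,u)$ of $R(d/dt)\operatorname{col}(x,u)=0$. Its components outside $Q$ are annihilated by $R'(d/dt)$ and therefore vanish. Hence $\mathscr V^*\subseteq\mathscr X\cap\operatorname{Ker}C$.

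For the converse, let $\mathscr U$ be the space of inputs supported in $Q$. By Assumption 1, $\mathcal N(Q)$ consists of the state rows $X$, a set $E$ of other state rows, and a set $Y$ of output rows. Since $|\mathcal N(Q)|=|Q|$, we have $|E|+|Y|=\dim\mathscr U$. Consider the map
$$\mathscr U\ni u\mapsto\big((\bar Bu)_E,\ (C\bar Bu)_Y\big).$$
If the image of $u$ is zero, then $\bar Bu\in\mathscr X$. Thus $C\bar Bu$ is supported in $Y$ and vanishes, so $u=0$. The map is therefore bijective.

It follows that for every $\zeta$ supported in $X\cup E$, there is $u\in\mathscr U$ with $\zeta+\bar Bu\in\mathscr X\cap\operatorname{Ker}C$. Taking $\zeta=Ax$ with $x\in\mathscr X$ shows that $\mathscr X\cap\operatorname{Ker}C$ is controlled invariant, so it equals $\mathscr V^*$. Taking $\zeta=x$ gives $\mathscr X\subseteq\mathscr V^*+\operatorname{Im}\bar B$. Since $\mathscr W^*=\operatorname{Im}\bar B$, this proves (6).

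Finally, $\mathscr S_i^*\cap\operatorname{Ker}C_i=\mathscr V_i^*$ because $\operatorname{Im}\bar B_i\cap\operatorname{Ker}C_i=0$. By Lemma 2 and (6), (J2) holds structurally exactly when the columns $\bigcap_iX_i$ of the stacked output matrix are generically independent. This is the matching condition. With dedicated inputs, $\mathscr S_i^*$ is the coordinate subspace of $X_i\cup D_i$, and Lemma 2 gives the second statement. ∎

Table I summarizes the results.

**Table I. Complexity of the joint conditions**

| Question | Continuous time | Discrete time |
|---|---|---|
| Structural; Assumptions 1 and 2, dedicated inputs | polynomial time | polynomial time |
| Structural; Assumption 1 | equivalent to Edmonds' problem | equivalent to Edmonds' problem |
| Structural; two nodes | at least as hard as Edmonds' problem | equivalent to Edmonds' problem |
| Structural; unrestricted | $\forall\mathbb R$-hard | equivalent to Edmonds' problem |
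| Strong; two nodes | $\forall\mathbb R$-hard | $\forall\mathbb R$-hard |

## V. Illustrative Examples

### A. Isomorphic Local Graphs with Different Answers

Apply Theorem 1(b) to
$$\begin{bmatrix}\xi_1&\xi_1\\\xi_1&\xi_1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\xi_1&\xi_1\\\xi_1&\xi_2\end{bmatrix},$$
keeping both columns $f_1,f_2$ in the plant. The two networks have the same plant and seven nodes. They differ only in which of two interchangeable actuators one node knows and monitors. Corresponding nodes therefore have isomorphic system graphs.

Both joint conditions fail for all nonzero parameters in the first network. In the second, they hold whenever $\xi_1\ne\xi_2$.

### B. Zeros That Cannot All Be Unstable

Modify the plant of Theorem 2 to have the five states $o,*,1,2,3$, with a single column of scalars $\pi_1,\pi_2,\pi_3$ in place of the three columns of a copy. Use the three test nodes of the first kind. For each $j$ modulo $3$, add a node whose unknown columns are $b_j$, $b'_{j+1}$, the column $\pi$, and the one-point column of $j+2$.

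The six zeros are $g_jg_j'$ and $-g_jg'_{j+1}\pi_j/\pi_{j+1}$. Their product is
$$-(g_1g_2g_3g_1'g_2'g_3')^2<0.$$
Each zero can be positive, but at least one is always negative. Thus (J2) holds strongly in continuous time. In discrete time, it fails on the open set where all six zeros have modulus greater than one.

## VI. Concluding Remarks

The joint geometric conditions for DUIO design can express every symbolic determinant with only two nodes. In discrete time, an efficient deterministic test of their structural validity exists if and only if Edmonds' problem has one. The same is true of structural output controllability. In continuous time, with the number of nodes unrestricted, the signs of the local zeros rule out such a test unless $\mathrm P=\mathrm{NP}$.

We have not determined the complexity when every state has a self-loop and the number of nodes is fixed, or the exact complexity for two nodes in continuous time.

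## References

[1] R. Zhao, G. Yang, T. Parisini, and B. Chen, "Distributed unknown input observer design: A geometric approach," arXiv:2603.18335, 2026.

[2] G. Yang, A. Barboni, H. Rezaee, and T. Parisini, "State estimation using a network of distributed observers with unknown inputs," *Automatica*, vol. 146, 2022.

[3] G. Cao and J. Wang, "Distributed unknown input observer," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[4] G. Disarò, G. Fattore, and M. E. Valcher, "Distributed state estimation for discrete-time LTI systems in the presence of unknown inputs," *IEEE Trans. Autom. Control*, 2025.

[5] R. Zhao, G. Yang, N. Bastianello, and B. Chen, "Distributed state estimation for discrete-time systems with unknown inputs: An optimization approach," arXiv:2604.11588, 2026.

[6] J.-M. Dion, C. Commault, and J. van der Woude, "Generic properties and control of linear structured systems: A survey," *Automatica*, vol. 39, 2003.

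[7] J. van der Woude, "The generic number of invariant zeros of a structured linear system," *SIAM J. Control Optim.*, vol. 38, 1999.

[8] T. Boukhobza, F. Hamelin, and S. Martinez-Martinez, "State and input observability for structured linear systems: A graph-theoretic approach," *Automatica*, vol. 43, 2007.

[9] B. M. Shali, H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, "Properties of pattern matrices with applications to structured systems," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[10] K. Murota and S. Poljak, "Note on a graph-theoretic criterion for structural output controllability," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[11] Y. Zhang, T. Fernando, and M. Darouach, "Generic diagonalizability, structural functional observability and output controllability," *Automatica*, 2025.

[12] J. Brakensiek, S. Gopi, and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," in *Proc. STOC*, 2023.

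[13] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967.

[14] L. Lovász, "On determinants, matchings, and random algorithms," in *Proc. FCT*, 1979.

[15] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory Comput. Syst.*, vol. 60, 2017.

[16] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.*, vol. 1346, 1988.

[17] P. W. Shor, "Stretchability of pseudolines is NP-hard," in *Applied Geometry and Discrete Mathematics*, AMS, 1991.

[18] L. G. Valiant, "Completeness classes in algebra," in *Proc. STOC*, 1979.

[19] J. F. Buss, G. S. Frandsen, and J. O. Shallit, "The computational complexity of some problems of linear algebra," *J. Comput. Syst. Sci.*, vol. 58, 1999.

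[20] M.-A. Massoumnia, *A Geometric Approach to Failure Detection and Identification in Linear Systems*, Ph.D. dissertation, MIT, 1986.

[21] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, *Control Theory for Linear Systems*. Springer, 2001.

[22] V. Kabanets and R. Impagliazzo, "Derandomizing polynomial identity tests means proving circuit lower bounds," *Comput. Complexity*, vol. 13, 2004.

[23] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.
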